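# Minimax Estimation of a Variance under a Bound on the Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variance is to be estimated with squared error loss from a sample of size $n$, when all that is known of the distribution is that its fourth central moment is at most one. The minimax risk is shown to be $n^{-1}-Cn^{-5/4}+o(n^{-5/4})$. The constant $C$ is determined by a variational problem for a Poisson process of outliers. It satisfies $2\le C<C_0=4.692\cdots$, where $C_0$ is the corresponding constant for two-point distributions. Thus two-point distributions are not least favorable for large $n$. They are least favorable for $n=2$ and $n=3$, where exact minimax estimators are found. Linear functions of the sample variance improve on the maximum risk $1/n$ by only $O(n^{-3/2})$, while an explicit nonlinear estimator improves on it by at least $(2-o(1))n^{-5/4}$.

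*AMS subject classifications.* Primary 62C20; Secondary 62G05, 62G20.

*Key words and phrases.* Second order minimax, nonparametric, least favorable distribution, Poisson process, Airy function.

## 1. Introduction and Summary.

Let $X_1,\ldots,X_n$ be a sample from a distribution $F$ on the line with variance $\theta$ and fourth central moment $\mu_4$. Our subject is the minimax risk

$$r_n=\inf_d\ \sup_{F:\ \mu_4\le1}E_F(d-\theta)^2 .$$

We write $r_n^{(2)}$ for the same quantity when $F$ is also required to have at most two points of support.

The corresponding problem for a mean has a short answer. Hodges and Lehmann (1950) showed that under a bound on the variance the sample mean is minimax. Under a bound on the range, a linear function of it is minimax and two-point distributions are least favorable. Ferguson and Kuo (1994) obtained the analogue of the second result for a variance, for $2\le n\le13$, $n\ne4$. They proposed $\mu_4\le1$ as the setting for an analogue of the first, and left that problem open.

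The unbiased sample variance, $\tilde\theta_n$, satisfies

$$\operatorname{Var}(\tilde\theta_n)=\frac{\mu_4}{n}-\frac{(n-3)\theta^2}{n(n-1)},\tag{1.1}$$

so its maximum risk is $1/n$ for $n\ge3$. Linear rules do little better. If $a\tilde\theta_n+b$ has maximum risk at most $1/n$, its biases at $\theta=0$ and $\theta=1$ force $a\ge1-2n^{-1/2}$. Letting $\theta\to0$ with $\mu_4=1$ then shows that its maximum risk is at least $n^{-1}-4n^{-3/2}$.

Our main result, Theorem 6.1, is that the best possible improvement is of larger order:

$$r_n=\frac1n-\frac{C+o(1)}{n^{5/4}},\qquad r_n^{(2)}=\frac1n-\frac{C_0+o(1)}{n^{5/4}},\qquad 2\le C<C_0 .\tag{1.2}$$

Here $C=4(\Lambda/3)^{3/4}$, where $\Lambda$ is the value of the variational problem (5.1). Similarly $C_0=4(\Lambda_0/3)^{3/4}=4.692\cdots$, where $\Lambda_0=4^{1/3}\alpha$ and $-\alpha=-2.338\cdots$ is the first zero of the Airy function.

The distributions that give the lower bound for $r_n$ have three scales. Nearly all their mass is at the mean. Mass of order $n^{-1/4}$ lies at distance of order $n^{1/16}$, and mass of order $1/n$ lies at distances of order $n^{3/16}$. The last part contributes a bounded expected number of observations, yet it accounts for the difference between $C$ and $C_0$.

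The first expansion in (1.2) also holds for estimating $EY$ when $Y\ge0$ and $EY^2\le1$. If the condition $Y\ge0$ is dropped, the minimax risk is the Hodges–Lehmann value $(1+\sqrt n)^{-2}$. The sign condition thus changes the order of the second term.

We begin in Section 2 with exact solutions for $n=2$ and $n=3$. Section 3 reduces the large sample problem to that of a nonnegative mean. Section 4 gives an estimator in closed form with maximum risk at most $n^{-1}-(2-o(1))n^{-5/4}$. Section 5 treats the variational problem, and Section 6 proves (1.2). We do not evaluate $C$ in closed form or find exact minimax rules for $n\ge4$. The estimators that attain $C$ come from a compactness argument.

First order nonparametric minimax theory goes back to Koshevnik and Levit (1976). The connection between second order minimax risks and eigenvalue problems is due to Levit (1980) and Bickel (1981); see Johnstone and MacGibbon (1992) for Poisson means. The closest result is that of Sudijono, Dobriban and Tchetgen Tchetgen (2026). They obtain a term of order $n^{-4/3}$ with an Airy constant for randomized experiments, after an exact reduction to a model with two parameters. In our problem the Airy constant is correct for the two-point subproblem only. Our lower bound uses the information inequality as Hodges and Lehmann (1951) did. Estimation under moment bounds, with deviation probabilities in place of squared error, is studied by Catoni (2012) and van Parys and Zwart (2026).

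## 2. Minimax Estimators for $n=2$ and $n=3$.

For these sample sizes it is enough to rescale and truncate the rules that Ferguson and Kuo found for a bounded range. Put $(a_2,b_2)=(1-1/\sqrt2,\ \sqrt2-1)$ and $(a_3,b_3)=(1/2,\ 1/3)$.

**Theorem 2.1.** *For $n=2,3$, the estimator $d=\min(1,\ a_n\tilde\theta_n+b_n)$ is minimax under $\mu_4\le1$, and $r_n=r_n^{(2)}=b_n^2$.*

**Proof.** A distribution on $\{-1,1\}$ with variance $\theta$ has $\mu_4=\theta(4-3\theta)$. Under it $\tilde\theta_n$ is $0$ or $4/n$, so $a_n\tilde\theta_n+b_n$ is $b_n$ or $1$. The risk of this linear rule is

$$R(\theta)=\Big(1-\frac{n\theta}4\Big)(b_n-\theta)^2+\frac{n\theta}4(1-\theta)^2=b_n^2-(1-2a_n)\theta(1-\theta)\le b_n^2 .$$

Now let $F$ satisfy $\mu_4\le1$, so that $\theta\le1$. If $\theta\ge1/3$, then $\mu_4\le\theta(4-3\theta)$. By (1.1) the linear rule has risk at most $R(\theta)$, and truncation does not increase it. If $\theta<1/3$, write $d=(1-V)b_n+V$ with $V=\min(1,n\tilde\theta_n/4)$. Since $EV\le n\theta/4$ and $|b_n-\theta|\le1-\theta$, convexity again bounds the risk by $R(\theta)$.

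Conversely, suppose a rule has risk below $b_n^2$ at the point masses at $1$ and $-1$. It is then less than $b_n$ on the two corresponding constant samples. Its risk at the uniform distribution on $\{-1,1\}$ therefore exceeds $2^{1-n}(1-b_n)^2=b_n^2$. ∎

## 3. Reduction to the Mean of a Nonnegative Variable.

From now on, $O$ and $o$ terms are uniform in the unknown distribution. Randomized estimators are allowed, since the loss is convex. An event is *negligible* if its probability tends to zero faster than every power of $n$. Each estimand below lies in a known interval of polynomial length, into which the final estimate may be moved. Negligible events therefore do not affect our upper bounds.

Let $r_n^+$ be the minimax risk for estimating $EY$ from $n$ observations when $Y\ge0$ and $EY^2\le1$.

**Lemma 3.1.** *With $n'=n-\lceil n^{2/3}\rceil$,*

$$r_n^+\le r_n\le r_{n'}^++O(n^{-13/10}).$$

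*The second inequality also holds when both problems are restricted to two-point distributions.*

**Proof.** If $X=\pm\sqrt Y$ with an independent fair sign, then $\theta=EY$ and $\mu_4=EY^2$. This gives the first inequality.

For the second, put $\mu=EX$ and $t=n^{-3/10}$. Split the first $n-n'$ observations into blocks of size $\lceil8t^{-2}\rceil$, and let $c$ be the median of the block means, as in Nemirovsky and Yudin (1983). Each block mean is within $t$ of $\mu$ with probability at least $7/8$, and the number of blocks is of order $n^{1/15}$. So $|c-\mu|\le t$ outside a negligible event.

Given such a $c$, the variable $Y=(X-c)^2/(1+t)^2$ has $EY^2\le1$. The other $n'$ observations therefore estimate $\theta+(\mu-c)^2$ with root mean squared error at most $(r_{n'}^+)^{1/2}+O(tn^{-1/2})$; here we use $r_{n'}^+\le1/n'$. If $\overline X$ is their mean, $(\overline X-c)^2$ estimates $(\mu-c)^2$ with root mean squared error $O(tn^{-1/2})$. Subtract the two estimates and apply Minkowski's inequality. ∎

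We now change units. Put $B=n^{1/4}$ and $z_i=B^{-3/2}Y_i$. Let $N$ be the counting measure of the $z_i$, and let $\nu=EN$. A subscript on a measure denotes a moment, so that $N_j=\sum z^j$ and $\nu_j=\int z^jd\nu$. Sums over $z$ run over the points of the sample, with multiplicity. We are to estimate $\nu_1=B^{5/2}EY$, where $\nu$ is a measure on $[0,\infty)$ with

$$\nu_0=B^4,\qquad \nu_2\le B.\tag{3.1}$$

Call $B-E(d-\nu_1)^2$ the *gain* of $d$. A gain of $c$ is a risk of $n^{-1}-cn^{-5/4}$ in the original units.

Besides this *fixed sample*, we use the *Poisson sample*, in which $N$ is a Poisson process whose intensity $\nu$ satisfies (3.1).

**Lemma 3.2.** *Suppose that, as $B\to\infty$, a gain of at least $c-o(1)$ can be obtained for all $\nu$ from a Poisson sample and an independent Poisson pilot sample of intensity $B^{-4/3}\nu$. Then $r_n^+$ and $r_n$ are at most $n^{-1}-(c-o(1))n^{-5/4}$. If the hypothesis holds for two-point $\nu$, the conclusion holds for $r_n^{(2)}$.*

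**Proof.** Take $B^4=n-2n^{2/3}$. The two Poisson samples can be drawn from $n$ observations except on a negligible event, and $B^{-4}=n^{-1}+O(n^{-4/3})$. Now apply Lemma 3.1. ∎

We need two standard facts about Poisson processes. The first is Mecke's formula (Last and Penrose (2017), Theorem 4.1), in the form

$$\operatorname{Cov}\Big(\sum h(z),\,g(N)\Big)=E\sum h(z)\,[g(N)-g(N-\delta_z)]=\int h(z)\,E[g(N+\delta_z)-g(N)]\,d\nu.\tag{3.2}$$

In a fixed sample, the first equality holds with $h(z)$ on its right side replaced by $h(z)-Eh(z_1)$. This is because $N-\delta_{z_i}$ is independent of $z_i$.

The second is Bernstein's inequality. If $|h|\le b$ and $\int h^2d\nu\le\sigma^2$, then $\sum h(z)$ differs from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2\sigma^2+2bt/3)\}$.

## 4. A Nonlinear Correction of the Sample Variance.

Let $k(u)=\frac45\max(-1,\min(u,1))$, and let

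$$f(u)=\begin{cases}\frac45\,u/\sqrt2,&|u|\le1,\\[2pt] \frac45\operatorname{sgn}(u)\sqrt{|u|-1/2},&|u|>1.\end{cases}$$

Then $0<f'\le1$, $f'$ is Lipschitz, and $|f(u)-f(v)|\le2|u-v|^{1/2}$.

**Lemma 4.1.** *For all $x<y$ and all $u$,*

$$\sqrt{y-x}\,\big(k(y)-k(x)\big)\le2\big(f(y)-f(x)\big),\tag{4.1}$$

$$uk(u)-f(u)^2+3f'(u)^{2/3}\ge2.\tag{4.2}$$

**Proof.** Write $k(y)-k(x)=\frac45v$. We may assume $0<v\le2$. Put

$$\sigma=\sqrt{2\max(y,1)-1}+\sqrt{2\max(-x,1)-1}-2 .$$

Then $f(y)-f(x)=\frac45(v+\sigma)/\sqrt2$ and $y-x\le v+\sigma+\sigma^2/2$. So (4.1) follows from $v^2(v+\sigma+\sigma^2/2)\le2v^2+4v\sigma+2\sigma^2$, which holds term by term.

For $|u|\le1$, the left side of (4.2) is at least $3(8/25)^{1/3}>2$. For $|u|>1$ and $w=|u|-1/2$, it equals $\frac25+\frac4{25}w+3(\frac4{25w})^{1/3}$. By the inequality of the arithmetic and geometric means this is at least $\frac25+\frac85$. ∎

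Put $Q=B-N_2$ and consider the estimator

$$d^*=N_1+f(Q).$$

Fix $0<\epsilon\le1/10$. Write $\Delta_zf=f(Q+z^2)-f(Q)$, define $\Delta_zk$ in the same way, and let

$$G=(1-\epsilon)Qk(Q)-f(Q)^2+\sum\big[\,2z\Delta_zf-(1-\epsilon)z^2\Delta_zk\,\big].\tag{4.3}$$

**Lemma 4.2.** *(a) The gain of $d^*$ is at least $EG$ in a Poisson sample, and at least $E(G+N_1^2/B^4)-o(1)$ in a fixed sample.*

*(b) Always $G\ge0$. If $G<6$, then $|Q|\le75$ and $\sum z^2\min(z,1)\le K_\epsilon$, where $K_\epsilon$ depends only on $\epsilon$.*

**Proof.** (a) In a Poisson sample $\operatorname{Var}N_1=\nu_2$, so by (3.2) the gain is

$$EQ+2E\sum z\Delta_zf-Ef(Q)^2 .$$

Also $\operatorname{Cov}(Q,k(Q))=E\sum z^2\Delta_zk$. Since $EQ\ge0$ and $k\le1$,

$$(1-\epsilon)E\Big[Qk(Q)-\sum z^2\Delta_zk\Big]\le(1-\epsilon)\,EQ\cdot Ek(Q)\le EQ,\tag{4.4}$$

which proves the first claim.

In a fixed sample $\operatorname{Cov}(Q,k(Q))\le E\sum z^2\Delta_zk$, so (4.4) still holds. The expression for the gain acquires two more terms. The first comes from $\operatorname{Var}N_1$ and is $\nu_1^2/B^4\ge EN_1^2/B^4-B^{-3}$. The second is $-2Ez_1\cdot E\sum\Delta_zf$. It is at least $-2B^{-1/2}$, because $Ez_1\le B^{-3/2}$ and $\Delta_zf\le z^2$.

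(b) The first two terms of (4.3) have a nonnegative sum, which is at least $0.08|Q|$ when $|Q|>1$. By (4.1), each bracket is at least $2\epsilon z\Delta_zf$. For $|Q|\le75$ we have $z\Delta_zf\ge cz^2\min(z,1)$ with an absolute constant $c>0$. ∎

**Theorem 4.1.** *Let $\hat\mu_4=n^{-1}\sum(X_i-\overline X_n)^4$. Under $\mu_4\le1$, the estimator*

$$\hat\theta_n=\tilde\theta_n+n^{-5/8}f\big(n^{1/4}(1-\hat\mu_4)\big)$$

*has maximum risk at most $n^{-1}-(2-o(1))n^{-5/4}$.*

**Proof.** We first show that, uniformly over all samples,

$$G+N_1^2/B^4\ge2-60\epsilon-o(1).\tag{4.5}$$

We may assume $G<6$. Let $a=B^{-4/5}$, and let $M$ be the restriction of $N$ to $[0,a]$. By Lemma 4.2(b), $M_3\le K_\epsilon$ and $M_2\ge B-75-K_\epsilon/a$. The Schwarz inequality gives

$$N_1\ge M_2^2/M_3\ge(1-o(1))B^2/M_3.$$

For $z\le a$, the bracket in (4.3) is $(2f'(Q)+O(a))z^3$. The other brackets are nonnegative, and $Qk(Q)\le60$. Hence the left side of (4.5) is at least

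$$Qk(Q)-f(Q)^2+2f'(Q)M_3+(1-o(1))M_3^{-2}-60\epsilon-o(1).$$

Since $2px+x^{-2}\ge3p^{2/3}$ for $p,x>0$, (4.2) gives (4.5). As $\epsilon$ is arbitrary, $d^*$ has gain at least $2-o(1)$ in a fixed sample.

Now $\hat\theta_n$ is translation invariant, so take $EX=0$ and $Y_i=X_i^2$. Then

$$n^{5/8}\hat\theta_n-d^*=n^{5/8}(\tilde\theta_n-\overline Y_n)+f(Q-BR_1-BR_2)-f(Q),$$

where

$$R_1=-4n^{-2}\sum X_i^4+6\overline X_n^2\,\overline Y_n-3\overline X_n^4,\qquad R_2=-4n^{-2}\sum_{i\ne j}X_iX_j^3 .$$

Both $\|\tilde\theta_n-\overline Y_n\|_2$ and $\|R_1\|_1$ are $O(1/n)$. Since $X_j$ is independent of $\sum_{i\ne j}X_i$, we have $\|R_2\|_{4/3}\le4n^{-1/2}$. Moreover,

$$|f(u)-f(v)|^2\le4\min(|u-v|,\ |u-v|^{4/3}).$$

Together these give $\|n^{5/8}\hat\theta_n-d^*\|_2=O(B^{-2/3})$. The root mean squared error of $d^*$ is $O(B^{1/2})$, so the two gains differ by $O(B^{-1/6})$. ∎

In Section 6, $d^*$ will be used when the following quantity $\kappa$ is large.

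**Lemma 4.3.** *There is an absolute constant $K$ such that $d^*$ has gain at least $5$ in a Poisson sample whenever, for some $0<a\le1$,*

$$\kappa=Ba-\int z^2(a-z)_+\,d\nu\ \ge K .$$

**Proof.** Take $\epsilon=1/10$, and let $V=Q+\sum z^2\min(z,1)=B-\sum z^2(1-z)_+$. Then

$$EV=B-\nu_2+\int z^2\min(z,1)\,d\nu\ge\kappa,\qquad \operatorname{Var}V\le EV.$$

For $K$ large, Chebyshev's inequality gives $P(V>75+K_\epsilon)\ge5/6$. By Lemma 4.2, the gain is at least $EG\ge5$. ∎

## 5. The Limit Problem.

Let $Z$ be a finite subset of $(0,\infty)$, possibly empty. A *component* is a pair $(\lambda,\psi)$. Here $\lambda$ is a finite measure on $Z$, and $\psi$ is a $C^1$ function with compact support in $(\lambda_2,\infty)$ and $\int\psi^2=1$. A *prior*, $\pi$, is a probability distribution on finitely many components.

Draw a component from $\pi$. Given the component, draw independently a Poisson process $L$ of intensity $\lambda$ and a variable $U$ of density $\psi^2$. Put $T=\lambda_1$ and $S=2\psi'(U)/\psi(U)$. For $m>0$ define

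$$\Phi_m(\pi)=E(U+m^2S^2)-E\operatorname{Var}(T-mS\mid L,U),\qquad \Lambda=\inf_{Z,\,\pi}\Phi_1(\pi).\tag{5.1}$$

In the application, $L$ consists of the large observations, and $U$ is the part of the allowance $B$ not used by the small ones.

We note three simple facts.

First, $\Lambda\ge0$. Indeed $E\operatorname{Var}(T-S\mid L,U)\le E(L_1-T+S)^2=E\lambda_2+ES^2$, and $U>\lambda_2$.

Second, multiplying $Z$ by $m^{1/3}$ and $U$ by $m^{2/3}$ shows that $\inf\Phi_m=\Lambda m^{2/3}$.

Third, if $Z$ is empty and $\chi^2$ is the marginal density of $U$, then $\Phi_1=\int(u\chi^2+4\chi'^2)\,du$. The infimum for empty $Z$ is therefore the lowest eigenvalue of

$$-4\psi''+u\psi=\Lambda_0\psi\quad(u>0),\qquad\psi(0)=0.\tag{5.2}$$

This is $\Lambda_0=4^{1/3}\alpha$. The normalized positive eigenfunction, $\psi_0$, is a multiple of $\operatorname{Ai}(4^{-1/3}u-\alpha)$. We set $\psi_0=0$ on $(-\infty,0]$. Multiplying (5.2) by $\psi_0'$ and integrating gives $\psi_0'(0+)=1/2$.

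### 5.1 A Rule for the Limit Problem.

For a function $e(x,u)$, where $x$ is a value of $L$ and $u>0$, put

$$\Gamma_m(e;\lambda,\psi)=\int(u\psi^2+4m^2\psi'^2)\,du-\int E_\lambda\Big[\big((e(L,u)-\lambda_1)\psi(u)+2m\psi'(u)\big)^2\Big]du .$$

Its average under $\pi$ is $E(U+m^2S^2)-E(e(L,U)-T+mS)^2$. The supremum of this average over bounded $e$ is $\Phi_m(\pi)$.

**Lemma 5.1.** *For each finite $Z$ and each $m>0$ there is a function $e$, locally square integrable in $u$, such that*

$$\Gamma_m(e;\lambda,\psi)\ge\Lambda m^{2/3}\tag{5.3}$$

*for every finite measure $\lambda$ on $Z$ and every absolutely continuous $\psi$ that vanishes on $(-\infty,\lambda_2]$ and has $\int\psi^2=1$ and $\|\psi\|^2=\int((1+|u|)\psi^2+\psi'^2)\,du<\infty$. If $Z$ is empty, $\Lambda$ may be replaced by $\Lambda_0$.*

**Proof.** Choose a sequence of components that is dense among these pairs, for convergence of $\lambda$ and convergence of $\psi$ in $\|\cdot\|$. Let $\Gamma^i(e)$ be the value of $\Gamma_m$ at the $i$th component.

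Each $\Gamma^i$ is concave, so the set

$$\{y\in\mathbb R^j:\ \text{for some bounded }e,\ y_i\le\Gamma^i(e)\text{ for all }i\le j\}$$

is convex. It must meet the orthant $\{y:\ y_i>\Lambda m^{2/3}-1/j\text{ for all }i\}$. Otherwise a separating hyperplane would give a prior with $\Phi_m\le\Lambda m^{2/3}-1/j$. So there is a bounded $e_j$ with $\Gamma^i(e_j)>\Lambda m^{2/3}-1/j$ for all $i\le j$.

For each $u_0>0$, some component in the sequence has $\psi(u_0)\ne0$ and has $\lambda$ positive at every point of $Z$. Hence, for each $x$, the functions $e_j(x,\cdot)$ are bounded in $L^2$ on compact subsets of $(0,\infty)$. A diagonal subsequence converges weakly on these sets, for every $x$, to a limit $e$. By weak lower semicontinuity of norms and Fatou's lemma for the sum over $x$, (5.3) holds for every component in the sequence.

Any other pair is a limit of these components, with $\psi$ and $\psi'$ converging almost everywhere along a subsequence. The first integral in $\Gamma_m$ converges, and Fatou's lemma applies to the second. So (5.3) holds for the limit. The same proof applies to $\Lambda_0$ when $Z$ is empty. ∎

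### 5.2 Comparison with the Airy Eigenvalue.

Small outliers blur the position of the boundary $u=\lambda_2$, near which the score $S$ is large. We show that this lowers $\Phi_1$ by more than the outliers cost.

**Theorem 5.1.** $\Lambda<\Lambda_0$.

**Proof.** Take $m=1$ and $Z=\{z\}$ in Lemma 5.1. For $\ell>0$, apply (5.3) with $\lambda=\ell\delta_z$ and with $\psi$ equal to $h(u)=\psi_0(u-\ell z^2)$. The first integral in $\Gamma_1$ is $\Lambda_0+\ell z^2$.

Average over $\ell$, taken exponential with rate $\tau$. The number $x$ of points of $L$ is then geometric with mean $1/\tau$. Given $x$, the law $P_x$ of $\ell$ is gamma with shape $x+1$ and rate $1+\tau$. Regard $h(u)$ and $h'(u)$ as functions of $\ell$. Let $D_x(u)$ be the squared distance in $L^2(P_x)$ from $2h'-\ell zh$ to the multiples of $h$. Since $e(x,u)$ does not depend on $\ell$,

$$z^{-2}(\Lambda_0-\Lambda)\ \ge\ E\int_0^\infty z^{-2}D_x(u)\,du-\frac1\tau.\tag{5.4}$$

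We let $z\to0$ and treat the ranges $u>z$ and $u\le z$ separately.

Fix $u>0$. Then $h=\psi_0(u)+O(\ell z^2)$ and $h'=\psi_0'(u)+O(\ell z^2)$. Subtracting $(2\psi_0'(u)/\psi_0(u))h$ from $2h'-\ell zh$ leaves $-\ell zh+O(\ell z^2)$. Hence

$$z^{-2}D_x(u)\to\psi_0(u)^2\operatorname{Var}(\ell\mid x).$$

Next put $u=z^2v$, with $v>0$ fixed. In $L^2(P_x)$ we have $z^{-2}h\to(v-\ell)_+/2$ and $2h'-\ell zh\to1_{\{\ell<v\}}$. So $D_x(z^2v)$ tends to the integrand of $J(P_x)$, where

$$J(P)=\int_{-\infty}^\infty\min_c\,E_P\Big[\big(1_{\{\ell<v\}}-c(v-\ell)_+\big)^2\Big]\,dv .$$

Apply Fatou's lemma on each range, and use $E\operatorname{Var}(\ell\mid x)=1/(\tau(1+\tau))$. The lower limit of the right side of (5.4) is then at least

$$EJ(P_x)-\frac1{1+\tau}.\tag{5.5}$$

The functional $J$ is unchanged by translation and is proportional to scale. It is positive at the standard normal law. Standardized gamma laws converge to that law, with their second moments, as the shape increases. By Fatou's lemma there is an absolute $c>0$ such that $J(P_x)\ge c\sqrt{x+1}/(1+\tau)$ for all large $x$. As $\tau\to0$, $x$ tends to infinity in probability. So (5.5) is positive for some $\tau$, and (5.4) gives the result. ∎

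## 6. The Minimax Risk to Second Order.

Note that

$$C=4(\Lambda/3)^{3/4}=\inf_{m>0}\,(m^{-2}+\Lambda m^{2/3}),\tag{6.1}$$

and similarly for $C_0$ and $\Lambda_0$.

**Theorem 6.1.** *As $n\to\infty$, both $r_n$ and $r_n^+$ equal $n^{-1}-Cn^{-5/4}+o(n^{-5/4})$, while $r_n^{(2)}=n^{-1}-C_0n^{-5/4}+o(n^{-5/4})$. Moreover $2\le C<C_0$. In particular, $r_n^{(2)}<r_n$ for all sufficiently large $n$.*

Once the expansions are known, the inequalities for $C$ follow from Theorems 4.1 and 5.1. We prove the expansions in two parts.

### 6.1 The Lower Bound.

Fix $m>0$ and a prior $\pi$, and use a fixed sample. Draw a component and a value $U=u$ as in Section 5. Let each observation equal $z\in Z$ with probability $\lambda\{z\}/n$. Given that it is not in $Z$, let it equal $m/B$ with probability

$$p=\frac{B-u}{m^2B^2},$$

and $0$ otherwise. For large $n$ this is well defined, and $\nu_2\le B-u+\lambda_2\le B$.

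The estimand is $\nu_1=t(u)+T+O(B^{-2})$, where $t(u)=npm/B=B(B-u)/m$. Let $d$ be any estimator with maximum risk at most $B$. By sufficiency we may take it to be a function of the counts. Replacing $\nu_1$ by $t(u)+T$ changes its risk by $o(1)$.

Let $L$ be the part of the sample in $Z$. Given $L=x$, the count at $m/B$ is binomial with parameter $p$ and at most $n$ trials. Its law does not involve $\lambda$. Put

$$e(x,u)=E(d\mid L=x,\ U=u)-t(u).$$

The information inequality gives

$$\operatorname{Var}(d\mid x,u)\ \ge\ v\Big(1+\frac{\partial_ue}{t'(u)}\Big)^2\ \ge\ v-2m_n\,\partial_ue,$$

where

$$v=\Big(\frac{dt}{dp}\Big)^2\frac{p(1-p)}n,\qquad m_n(u)=-\frac{v}{t'(u)}.$$

Here $v=(B-u)(1-p)$. Uniformly on the support of $U$,

$$v=B-u-m^{-2}+o(1),\qquad m_n\to m,\qquad m_n'\to0.\tag{6.2}$$

The average gain of $d$ is therefore at most

$$m^{-2}+E\big[U+2m_n\partial_ue-(e-T)^2\big]+o(1).$$

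Given the component, $L$ and $U$ are independent, so we may integrate by parts in $u$. With $S_n=m_n(U)S+m_n'(U)$, the bound becomes

$$m^{-2}+E(U+S_n^2)-E(e-T+S_n)^2+o(1).$$

The subtracted term is at least $E\operatorname{Var}(T-S_n\mid L,U)$. By (6.2), $S_n\to mS$ in $L^2$, so replacing $S_n$ by $mS$ costs $o(1)$. Under each of the finitely many components, the probabilities of $L$ converge to the Poisson probabilities. Fatou's lemma, applied to the sum over $x$ and the integral over $u$, now bounds the average gain by $m^{-2}+\Phi_m(\pi)+o(1)$. Minimizing over $\pi$ and $m$ gives

$$r_n\ge r_n^+\ge n^{-1}-(C+o(1))n^{-5/4}.$$

For $r_n^{(2)}$, take $Z$ empty. Let $X=h$ with probability $p$ and $X=0$ otherwise, where $h^2=mB^{1/2}$. Determine $p\sim1/(m^2B)$ by

$$\mu_4=h^4p(1-p)\big(1-3p(1-p)\big)=1-u/B,$$

and put $t=B^{5/2}\theta$. Direct calculation gives

$$v=B(\mu_4-\theta^2),\qquad m_n=\frac{mv}{B}\big(1-6p(1-p)\big).$$

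Since $B\theta^2\to m^{-2}$, (6.2) holds again. The same argument gives the lower bound with $C_0$.

### 6.2 The Upper Bound.

We work in the setting of Lemma 3.2. Fix $0<\epsilon<1$; constants below may depend on $\epsilon$. Put

$$a=B^{-4/5},\qquad m=\int_{[0,a]}z^3d\nu,\qquad u=B-\int_{[0,a]}z^2d\nu .$$

Then $m\le B^{1/5}$, and the quantity in Lemma 4.3 is $\kappa=m+au$.

**The pilot sample.** Estimate $m$ and $\kappa$ without bias by replacing $\nu$ with $B^{4/3}$ times the pilot sample. Each estimate involves a Poisson sum with terms at most $a^3B^{4/3}=B^{-16/15}$ and variance at most $mB^{-16/15}$. By Bernstein's inequality, both errors are at most $(1+m)B^{-1/2}$ outside a negligible event. We condition on a pilot sample outside this event. Let $\hat\kappa$ be the estimate of $\kappa$, and let $\hat m$ be the estimate of $m$ rounded up to a positive multiple of $1/B$.

If $\hat\kappa\ge K+1$, use $d^*$. For large $B$ its gain is at least $5>C_0$, by Lemma 4.3. In the remaining case $\kappa\le K+2$, so that

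$$m=O(1),\qquad u=O(B^{4/5}),\qquad \hat m-m=O(B^{-1/2}).\tag{6.3}$$

**The large observations.** Let $M$ be the restriction of $N$ to $[0,a]$. Replace each point $z>a$ by $\min(z,B^3)$, rounded down to a multiple of $B^{-6}$. These points form a Poisson process $L$, independent of $M$, on a finite set $Z$ that depends only on $B$. Its intensity $\lambda$ satisfies

$$\lambda_2\le u,\qquad\lambda_0\le u/a^2=O(B^{12/5}),\qquad \nu_1=EM_1+\lambda_1+O(B^{-2}).\tag{6.4}$$

Take $e$ from Lemma 5.1 for this $Z$ and for $\hat m$. Let $\psi(v)$ be proportional to $v^3(\epsilon-v)^3$ on $[0,\epsilon]$ and zero elsewhere, with $\int\psi^2=1$. Define

$$\bar e(x,w)=\int e(x,w+v)\psi(v)^2dv\quad(w>0),$$

and $\bar e=0$ for $w\le0$. For $u<w\le u+3\epsilon$, let

$$\beta(w)=E\,\bar e(L,w)-\lambda_1,\qquad \rho(w)=E\big[(\bar e(L,w)-\lambda_1)^2\big].$$

Apply (5.3) to $\psi(\cdot-w)$. This gives

$$\int E\Big[\big((e(L,w+v)-\lambda_1)\psi(v)+2\hat m\psi'(v)\big)^2\Big]dv\le w+\epsilon+4\hat m^2\!\int\psi'^2-\Lambda\hat m^{2/3}.\tag{6.5}$$

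By (6.3) and the triangle inequality,

$$\int E\big[(e(L,w+v)-\lambda_1)^2\big]\psi(v)^2\,dv=O(B^{4/5}).$$

The first two derivatives of $\psi^2$ are bounded in absolute value by a multiple of $\psi$. The Schwarz inequality therefore yields

$$\rho^{1/2},\ |\beta'|,\ |\beta''|=O(B^{2/5}).\tag{6.6}$$

When the square in (6.5) is expanded, the cross term is $-2\hat m\beta'(w)$. By Jensen's inequality,

$$\rho(w)\le w+\epsilon-\Lambda\hat m^{2/3}+2\hat m\beta'(w).\tag{6.7}$$

**The estimator.** Put $\widehat W=B-M_2+2\epsilon$ and $\bar m=\max(\hat m,1/3)$, and use

$$d=M_1+\bar e(L,\widehat W)-\frac{N_0-B^4}{\bar mB^2}.\tag{6.8}$$

The last term compensates for the variability of the Poisson sample size.

The variable $\widehat W$ has mean $u+2\epsilon$ and variance at most $am$, and the terms of $M_2$ are at most $a^2$. So $\widehat W$ is within $\epsilon/2$ of its mean outside a negligible event. In bounding the risk we may therefore replace it by the nearest point, $W$, of $[u+\epsilon,u+3\epsilon]$. Let

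$$D=M_1-EM_1+\bar e(L,W)-\lambda_1 .$$

Since $L$ and $M$ are independent,

$$ED^2=B-u+2\operatorname{Cov}(M_1,\beta(W))+E\rho(W).$$

By (6.6), adding a point $z\le a$ to $M$ always changes $\beta(W)$ by $O(z^2B^{2/5})$. Outside the negligible event, the change is $-z^2\beta'(W)+O(z^4B^{2/5})$. Since $\int_{[0,a]}z^5d\nu\le a^2m$, formula (3.2) gives

$$\operatorname{Cov}(M_1,\beta(W))=-mE\beta'(W)+o(1),\qquad \operatorname{Cov}(M_0,\beta(W))=O(B^{7/5}).$$

Now use (6.7), and note that $(\hat m-m)\beta'=O(B^{-1/10})$. We obtain

$$ED^2\le B+4\epsilon-\Lambda\hat m^{2/3}+o(1).\tag{6.9}$$

Next, $N_0=M_0+L_0$, so

$$\operatorname{Cov}(D,N_0)=EM_1+\operatorname{Cov}(M_0,\beta(W))+\operatorname{Cov}(L_0,\bar e(L,W)).$$

The last term is at most $(\lambda_0E\rho(W))^{1/2}=O(B^{8/5})$ in absolute value. By the Schwarz inequality and (6.3),

$$EM_1\ge(B-u)^2/m\ge(1-o(1))B^2/\bar m .$$

Since $\operatorname{Var}N_0=B^4$, the last term of (6.8) lowers the mean squared error by at least $2\bar m^{-2}-\bar m^{-2}-o(1)$. With (6.4) and (6.9), this shows that the gain is at least

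$$\bar m^{-2}+\Lambda\hat m^{2/3}-4\epsilon-o(1).$$

If $\hat m<1/3$, the first term is $9$. Otherwise the first two terms sum to at least $C$, by (6.1). So in every case the gain is at least $C-4\epsilon-o(1)$. As $\epsilon$ is arbitrary, Lemma 3.2 gives the upper bounds for $r_n^+$ and $r_n$.

**Two-point distributions.** Suppose that $\nu$ has at most two atoms and that (6.3) holds. If one atom exceeds $a$, the other has mass at least $B^4/2$ by (6.4). That atom then lies in $[0,\sqrt2B^{-3/2}]$, so $m=O(B^{-1/2})$ and $\hat m<1/3$ for large $B$.

Thus $\lambda=0$ whenever $\hat m\ge1/3$. In that case we may take $e$ from Lemma 5.1 with $Z$ empty, and $\Lambda_0$ replaces $\Lambda$. The gain is then at least $\min(5,9,C_0)-4\epsilon-o(1)=C_0-4\epsilon-o(1)$. This gives the upper bound for $r_n^{(2)}$ and completes the proof of Theorem 6.1. ∎
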